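# A Short Proof of the Optimal Weight Rule for Correlation–Energy Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Marciano and Merhav on detecting a known bounded signal in symmetric, possibly non-Gaussian, white noise by a combination of correlation and energy. For a fixed threshold, energy coefficient and missed-detection Chernoff parameter, the theorem identifies the correlator weights that maximize the missed-detection exponent under a constraint on the false-alarm exponent. Its known proof rests on two minimax interchanges. We derive it from one pointwise inequality, in the manner of the Neyman–Pearson lemma. The printed statement needs one correction: the false-alarm Chernoff parameter must be confined to values at which the constraint can be met. We also disprove, for correlation detectors, the accompanying claim that a balanced ternary signal is always jointly optimal. Four levels do suffice when the threshold is optimized as well.

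**Index terms:** signal detection, correlation detector, error exponent, Lagrange multiplier.

## 1 Introduction

In non-Gaussian noise, the likelihood ratio test may be too costly for a small receiver. One then fixes an inexpensive class of detectors and looks for its best member. Merhav did this for correlators, first in optical receivers [3] and then in the model [2]

$$\mathcal H_0:\ Y_t=N_t,\qquad \mathcal H_1:\ Y_t=s_t+Z_t+N_t,\qquad t=1,\dots,n,$$

where $s_t$ is a known signal, $N_t$ is Gaussian noise and $Z_t$ is signal-induced noise. Marciano and Merhav [1] allowed non-Gaussian $N_t$ and treated the statistic $\sum_t(w_tY_t+\gamma Y_t^2)$. Their main theorem [1, Theorem 2] gives the weights that maximize the missed-detection (MD) exponent for a prescribed false-alarm (FA) exponent.

The only proof we know is that of [1], which extends the one in [2]. It writes the problem as a sup–inf–sup and interchanges the infimum with both suprema, one of which runs over all conditional distributions. The present note contains the following.

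1. We prove the theorem with no minimax argument. The proposed weight maximizes a function of one real variable, and averaging this inequality proves optimality. The same inequality shows that the weights obey the FA constraint, which [1] does not check when the multiplier is set to zero.
2. We show that the FA Chernoff parameter $\alpha$ cannot range over all of $[0,\infty)$, as it does in the printed statement, and we give the correct range.
3. We give a counterexample, with $\gamma=0$, to the claim in [1] that a balanced ternary signal is jointly optimal. With a free threshold, we prove that two signal magnitudes suffice.

The weight formula is due to [1], and its pointwise maximizing property is also used inside the proofs in [1] and [2]. The principle that such a maximizer solves the constrained problem directly is classical; see Neyman and Pearson [4] and Everett [5]. Our contribution to item 1 is to apply it separately for each $\alpha$ and to supply the feasibility argument.

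Section 2 sets up the problem, and Section 3 treats correlation detectors. Section 4 contains the general theorem and its proof, and can be read directly after Section 2.

## 2 Problem Formulation and Preliminaries

The noises $\{N_t\}$ and $\{Z_t\}$ are independent i.i.d. sequences, distributed as symmetric random variables $N$ and $Z$. We assume that $N$ is non-degenerate, and hence so is $V=N+Z$. For $J\in\{N,V\}$, put

$$\tilde C_J(x,y)=\ln\mathbb E\,e^{xJ+yJ^2}=\ln\mathbb E\big[\cosh(xJ)\,e^{yJ^2}\big],\qquad C_J(x)=\tilde C_J(x,0).\tag{1}$$

We assume that $C_N$ and $C_V$ are finite near the origin.

For fixed $y$, the function $\tilde C_J(x,y)$ is even in $x$ and non-decreasing in $|x|$. By monotone convergence, it is continuous up to the endpoints of the interval on which it is finite, with the value $+\infty$ allowed there. Inside this interval, its second derivative in $x$ is the variance of $J$ under the law tilted by $e^{xJ+yJ^2}$, which is positive. Thus its first derivative $\tilde C_{Jx}$ is continuous and strictly increasing in $x$.

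The detector compares $\sum_t(w_tY_t+\gamma Y_t^2)$ with $n\theta$, where $\gamma\ge0$. As in [1], the pairs $(w_t,s_t)$ are represented by a random pair $(W,S)$ with their limiting empirical law, where $S$ is bounded and $|W|\le D$. For a given signal, a *correlator* is a conditional law of $W$ given $S$.

Fix the MD Chernoff parameter $\lambda>0$. For $\alpha\ge0$, define

$$F(w,s)=\lambda(ws+\gamma s^2-\theta)-\tilde C_V(\lambda w+2\lambda\gamma s,-\lambda\gamma),\qquad G_\alpha(w)=\tilde C_N(\alpha w,\alpha\gamma).$$

The function $F$ is concave in $w$ and bounded above, and $F(0,s)$ is bounded. The function $G_\alpha$ is convex, and $G_\alpha(w)\ge G_\alpha(0)\ge0$. The Chernoff exponents studied in [1] are

$$E_{\rm MD}(W)=\mathbb E\,F(W,S),\qquad E_{\rm FA}(W)=\sup_{\alpha\ge0}\{\alpha\theta-\mathbb E\,G_\alpha(W)\}.\tag{2}$$

Given $E_0>0$, call $W$ *feasible* if $E_{\rm FA}(W)\ge E_0$. The problem is to maximize $E_{\rm MD}$ over the feasible correlators. Since $G_\alpha\ge0$, feasibility forces $\theta>0$, and the supremum in (2) may then be restricted to

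$$\alpha\ge a:=E_0/(2\theta).\tag{3}$$

The relevant values of $\alpha$ form the set

$$\mathcal A=\{\alpha>0:\ G_\alpha(0)<\alpha\theta-E_0\}.$$

It is non-empty whenever some non-zero correlator is feasible, by Lemma 1 of the Appendix with $t=0$.

Finally, we fix a convention for inverse functions. For $\alpha\in\mathcal A$, let $[-b,b]$ be the closure of the set of $w\in[-D,D]$ at which $F$ and $G_\alpha$ are both finite. This set is symmetric and independent of $s$: the function $F$ is finite everywhere if $\gamma>0$, and finite exactly where $C_V(\lambda w)$ is if $\gamma=0$. For a continuous, strictly increasing $g$ on $(-b,b)$, we write $g^{-1}(s)$ for the root of $g(w)=s$. If there is no root, we clip, setting $g^{-1}(s)=b$ when $g<s$ throughout and $g^{-1}(s)=-b$ when $g>s$ throughout. We also take $0\cdot\infty=0$.

## 3 Correlation Detectors

Throughout this section $\gamma=0$ and $\theta>0$, so that $\mathcal A=(E_0/\theta,\infty)$.

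### 3.1 Optimal Weights for a Given Signal

**Theorem 1** ([1, Theorem 1], with the range of $\alpha$ corrected). *Under the assumptions of Section 2, define for $\alpha>E_0/\theta$ and $\varphi\ge0$*

$$g(w;\alpha,\varphi)=\dot C_V(\lambda w)+\frac{\alpha\varphi}{\lambda}\dot C_N(\alpha w).$$

*Let $\varphi_\alpha\ge0$ solve*

$$\mathbb E\,C_N\big(\alpha g^{-1}(S;\alpha,\varphi)\big)=\alpha\theta-E_0,\tag{4}$$

*with $\varphi_\alpha=0$ when there is no solution, and put $W_\alpha=g^{-1}(S;\alpha,\varphi_\alpha)$. If $\alpha^*$ maximizes $E_{\rm MD}(W_\alpha)$ over $\alpha>E_0/\theta$, then $W_{\alpha^*}$ is feasible and optimal.*

*Proof.* Take $\gamma=0$ in Theorem 2. ∎

In [1], the maximization is over all $\alpha\ge0$. The next example shows why this has to be changed.

**Example 1.** Let $N$ and $Z$ be standard Gaussian, and take $S=\pm2$, $\lambda=1$, $\theta=E_0=1/2$ and $D>1$. Then $g(w)=(2+\varphi\alpha^2)w$ and $E_{\rm FA}(W)=1/(8\,\mathbb EW^2)$.

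For $\alpha<1$, the right side of (4) is negative, so the rule sets $\varphi=0$ and returns $W=S/2$. This is the unique unconstrained maximizer of $E_{\rm MD}$, so a search over all $\alpha\ge0$ selects it. However, its FA exponent is $1/8<E_0$.

For $\alpha\in\mathcal A=(1,\infty)$, equation (4) gives $W_\alpha^2=(\alpha-1)/\alpha^2$. The best choice is $\alpha=2$, which yields $W=S/4$ and $E_{\rm FA}=E_0$.

### 3.2 Joint Choice of the Signal and the Weights

Now let the signal be free, subject to $\mathbb ES^2\le P_s$. In [1, Section 3.2], linear programming reduces the law of $W$ to three atoms, and symmetrization reduces it to a symmetric law. It is then concluded that a signal with values in $\{-s,0,s\}$ is optimal. But symmetrization can double the number of atoms, so the two reductions cannot be combined. The conclusion is false in general.

**Example 2.** Take $L=100$, $P_s=L^2$, $E_0=1$ and $D\ge5/2$. Let $N$ be Laplacian, with $C_N(v)=-\ln(1-v^2/9)$ for $|v|<3$. Let $Z$ take each of the values $\pm L$ with probability $e^{-L}$, and vanish otherwise. Then

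$$L(|v|-1)_+\le\ln\mathbb E\,e^{vZ}\le L(|v|-1)_++\ln2.$$

For every $\lambda$, every $\theta>0$ and every correlator, it follows that

$$E_{\rm MD}\le\mathbb E\sup_{|v|<3}\{vS-L(|v|-1)_+\}=\mathbb E\max\{|S|,\,3|S|-2L\}.$$

A signal with values in $\{0,\pm xL\}$ is non-zero with probability at most $\min\{1,x^{-2}\}$. Its exponent is therefore at most $L$ if $x\le1$, and at most $L(3x-2)/x^2\le9L/8$ if $x>1$. Hence no balanced ternary signal achieves more than $112.5$.

Now let $(W,S)=\pm(1,L/2)$ with total probability $5/8$, and $(W,S)=\pm(5/2,3L/2)$ with total probability $3/8$. Then $\mathbb ES^2=L^2$, and

$$\kappa:=\mathbb E\,C_N(W)=\tfrac58\ln\tfrac98+\tfrac38\ln\tfrac{36}{11}<0.52.$$

The threshold $\theta=1+\kappa$ meets the FA constraint at $\alpha=1$. With $\lambda=1$,

$$E_{\rm MD}\ge\tfrac{55}{32}L-\tfrac{18}{32}L-\ln2-\kappa-\theta>112.8.$$

This four-level signal thus beats every balanced ternary one.

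## 4 Detectors That Combine Correlation and Energy

### 4.1 Optimal Weights for a Given Signal

**Theorem 2** ([1, Theorem 2], with the range of $\alpha$ corrected). *Under the assumptions of Section 2, fix $\lambda>0$, $\gamma\ge0$, $E_0>0$ and $\theta$, with $\mathcal A$ non-empty. For $\alpha\in\mathcal A$ and $\varphi\ge0$, define*

$$\tilde g(w;s,\alpha,\varphi)=\tilde C_{Vx}(\lambda w+2\lambda\gamma s,-\lambda\gamma)+\frac{\alpha\varphi}{\lambda}\tilde C_{Nx}(\alpha w,\alpha\gamma),$$

*and let $\tilde g^{-1}(s;\alpha,\varphi)$ be the root in $w$ of $\tilde g=s$, clipped as in Section 2. Let $\varphi_\alpha\ge0$ solve*

$$\mathbb E\,G_\alpha\big(\tilde g^{-1}(S;\alpha,\varphi)\big)=\alpha\theta-E_0,\tag{5}$$

*with $\varphi_\alpha=0$ when there is no solution, and put $W_\alpha=\tilde g^{-1}(S;\alpha,\varphi_\alpha)$. Then every $W_\alpha$ is feasible, and*

$$\sup_{W\ {\rm feasible}}E_{\rm MD}(W)=\sup_{\alpha\in\mathcal A}E_{\rm MD}(W_\alpha).\tag{6}$$

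*In particular, for any $\alpha^*$ that attains the right side, an optimal correlator is*

$$f^*_{W|S}(w|s)=\delta\big(w-\tilde g^{-1}(s;\alpha^*,\varphi_{\alpha^*})\big).$$

*Proof.* In Steps 1 and 2, fix $\alpha\in\mathcal A$ and write $G=G_\alpha$, $c=\alpha\theta-E_0$ and $w_\varphi(s)=\tilde g^{-1}(s;\alpha,\varphi)$.

*Step 1: optimality for a given $\alpha$.* The derivative of $F-\varphi G$ in $w$ is $\lambda(s-\tilde g)$. It is positive to the left of $w_\varphi(s)$ and negative to the right. Hence

$$F(w,s)-\varphi G(w)\le F(w_\varphi(s),s)-\varphi G(w_\varphi(s)),\qquad |w|\le b.\tag{7}$$

Suppose that $\mathbb E\,G(W)\le c$. We may assume $E_{\rm MD}(W)>-\infty$, so that $|W|\le b$ almost surely. Averaging (7) with $\varphi=\varphi_\alpha$ gives

$$E_{\rm MD}(W_\alpha)-E_{\rm MD}(W)\ \ge\ \varphi_\alpha\big[\mathbb E\,G(W_\alpha)-\mathbb E\,G(W)\big]\ \ge\ 0,\tag{8}$$

because either $\varphi_\alpha=0$ or $\mathbb E\,G(W_\alpha)=c$.

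*Step 2: feasibility.* Put $h(\varphi)=\mathbb E\,G(w_\varphi(S))$. We need $h(\varphi_\alpha)\le c$, which is immediate if (5) has a solution. Suppose it has none. Taking $w=0$ in (7) gives, for $\varphi>0$,

$$0\le G(w_\varphi(s))\le G(0)+M/\varphi,\qquad M:=\sup_{w,s}\,[F(w,s)-F(0,s)]<\infty.$$

The point $w_\varphi(s)$ is continuous in $(\varphi,s)$, since $\tilde g-s$ is continuous in these variables and strictly increasing in $w$. By dominated convergence, $h$ is continuous on $(0,\infty)$. Since $G(0)<c$, we have $h<c$ for large $\varphi$. As $h$ never equals $c$, it stays below $c$ on $(0,\infty)$, and Fatou's lemma gives $h(0)\le c$.

*Step 3: the choice of $\alpha$.* Let $R$ be the right side of (6). By Step 2, the left side is at least $R$.

If $E_{\rm FA}(W)>E_0$, then some $\alpha$ satisfies $G_\alpha(0)\le\mathbb E\,G_\alpha(W)<\alpha\theta-E_0$. This $\alpha$ lies in $\mathcal A$, so (8) gives $E_{\rm MD}(W)\le R$.

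If $E_{\rm FA}(W)=E_0$, then $W$ is non-zero, because $\mathcal A\neq\emptyset$ means that $E_{\rm FA}(0)>E_0$. By Lemma 1, the previous case applies to $tW$ for $0\le t<1$. Concavity gives $tE_{\rm MD}(W)+(1-t)E_{\rm MD}(0)\le E_{\rm MD}(tW)\le R$, and we let $t\uparrow1$. ∎

We add three remarks.

1. Inequalities (7) and (8), with the first case of Step 3, replace the whole minimax chain of [1]. The rest covers two points left unchecked there: feasibility when (5) has no solution, and the possibility that the supremum in (2) equals $E_0$ without being attained.
2. The bound $D$ costs no generality. The formula in [1] presupposes that, at $\varphi=0$, the equation $\tilde g=s$ has a real root $r(s)$ on the support of $S$. This root is continuous, hence bounded. Each $w_\varphi(s)$ lies between $0$ and $r(s)$, because the increasing functions $\tilde C_{Vx}-s$ and $\tilde C_{Nx}$ in $\tilde g-s$ vanish at $r(s)$ and at $0$, respectively. For $D>\max|r|$, the correlators $W_\alpha$ therefore do not depend on $D$, and (6) holds over all bounded correlators.
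3. If $E_0=0$, every correlator is feasible, and (7) with $\alpha=\varphi=0$ gives the optimum directly.

### 4.2 Joint Choice of the Signal and the Weights

We now treat the threshold as a design parameter, as the numerical examples of [1] do. The following statement replaces the ternary claim. It agrees with Merhav's finding [2], for Gaussian $N$ and $\gamma=0$, that two to four levels typically suffice.

**Theorem 3.** *Under the assumptions of Section 2, fix $\lambda>0$, $\gamma\ge0$, $E_0>0$ and $P_s>0$. Consider the supremum of $E_{\rm MD}$ over all $\theta$ and all laws of $(W,S)$ with $\mathbb ES^2\le P_s$ and $E_{\rm FA}\ge E_0$. It is unchanged if $(W,S)$ is required to be symmetrically distributed on at most four points, $\pm(w_1,s_1)$ and $\pm(w_2,s_2)$.*

*Proof.* Take a design that meets both constraints and has finite $E_{\rm MD}$, and let $\epsilon>0$. By (3), raising $\theta$ by $\epsilon$ raises $E_{\rm FA}$ to at least $E_0+a\epsilon$. Hence some $\alpha>0$ satisfies $E_0+\mathbb E\,G_\alpha(W)\le\alpha(\theta+\epsilon)$. Define

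$$K(w,s)=F(w,s)+\lambda\theta-\frac\lambda\alpha\,[E_0+G_\alpha(w)],$$

in which $\theta$ cancels. Then $\mathbb EK\ge E_{\rm MD}-\lambda\epsilon$. Conversely, any law with finite $\mathbb EK$ is feasible at the threshold $[E_0+\mathbb E\,G_\alpha(W)]/\alpha$, where its MD exponent equals $\mathbb EK$.

The mean of an integrable random vector lies in the convex hull of its values [6, Section 2.7]. In the plane, every point of a convex hull is a convex combination of three points of the set [7, Theorem 17.1]. Thus $(\mathbb ES^2,\mathbb EK)$ lies in a triangle, possibly degenerate, with vertices of the form $(s^2,K(w,s))$. Moving vertically upward to an edge gives a two-point law with the same power and no smaller $\mathbb EK$.

Since $K(-w,-s)=K(w,s)$, each atom can be split equally between $(w,s)$ and $(-w,-s)$. Letting $\epsilon\to0$ completes the proof. ∎

## 5 Conclusion

Once the FA Chernoff parameter is confined to $\mathcal A$, the optimal weight rule of [1] follows by averaging the scalar inequality (7). In joint design with a free threshold, two signal magnitudes suffice, and Example 2 shows that both may have to be non-zero. We leave open the characterization of the noise laws for which a balanced ternary signal is optimal.

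## Appendix

**Lemma 1.** *In the setting of Section 2, if $W$ is feasible and not almost surely zero, then $E_{\rm FA}(tW)>E_0$ for every $0\le t<1$.*

*Proof.* For $y\ge0$, both $\cosh(xN)$ and $e^{yN^2}$ are non-decreasing in $|N|$, so their covariance is non-negative. By (1), this gives $G_\alpha(w)\ge G_\alpha(0)+C_N(\alpha w)$. Wherever $G_\alpha(w)$ is finite, convexity then yields

$$G_\alpha(tw)\le tG_\alpha(w)+(1-t)G_\alpha(0)\le G_\alpha(w)-(1-t)C_N(\alpha w).$$

Substituting in (2) and using (3), we obtain $E_{\rm FA}(tW)\ge E_0+(1-t)\,\mathbb E\,C_N(aW)>E_0$. ∎

## References

[1] Y. Marciano and N. Merhav, "Optimal signals and detectors based on correlation and energy," arXiv:2405.02931, May 2024. All comments on [1] refer to this version.

[2] N. Merhav, "Optimal correlators and waveforms for mismatched detection," *IEEE Trans. Inform. Theory*, vol. 68, pp. 8342–8354, 2022; arXiv:2202.02760.

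[3] N. Merhav, "Optimal correlators for detection and estimation in optical receivers," *IEEE Trans. Inform. Theory*, vol. 67, pp. 5200–5210, 2021.

[4] J. Neyman and E. S. Pearson, "On the problem of the most efficient tests of statistical hypotheses," *Phil. Trans. Roy. Soc. London A*, vol. 231, pp. 289–337, 1933.

[5] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, pp. 399–417, 1963.

[6] T. S. Ferguson, *Mathematical Statistics: A Decision Theoretic Approach*, Academic Press, 1967.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
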